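# Gradient Descent for LQR from One Lyapunov Comparison: Discrete-time Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Bu, Mesbahi, Fazel and Mesbahi on gradient descent for the discrete-time linear quadratic regulator (LQR). It states that an explicit adaptive stepsize keeps the feedback gains stabilizing and makes both the cost and the gains converge linearly. We give a short algebraic proof, in which one comparison of Lyapunov equations shows both that the next gain is stabilizing and that the cost decreases. No Hessian bound, mean value theorem or continuation along the gradient ray is needed. The original stepsize is covered verbatim when the initial-state matrix satisfies $\Sigma\succeq I$. For general $\Sigma\succ0$ it needs a normalizing factor, and a two-state example shows that it can destabilize the system without one. We then deduce convergence of the associated flows and of the natural gradient, quasi-Newton and projected gradient iterations.

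**Keywords:** linear quadratic regulator; gradient descent; Lyapunov equation

## 1. Introduction

LQR is the basic synthesis problem of linear control, and its optimal gain is classically obtained from a Riccati equation [1, 2]. One may instead treat the gain as the decision variable and run gradient descent on the closed-loop cost. This cost is nonconvex and is finite only on stabilizing gains. An analysis must therefore show that every step preserves stability and makes progress.

Fazel, Ge, Kakade and Mesbahi [3] proved linear convergence of the cost, using gradient dominance in the sense of Polyak [4]. Bu, Mesbahi, Fazel and Mesbahi [5, Theorem 4.6] then gave an explicit adaptive stepsize and a linear rate for both the cost and the gains. That theorem is the subject of this paper.

Gradient dominance takes only a few lines, and the labor lies in controlling a single step. In [3, Appendix C.4] this is done by a chain of perturbation estimates for Lyapunov operators. In [5] the state covariance is differentiated along the gradient ray, the mean value theorem is applied, and coercivity is used to keep the step inside a sublevel set. The shortest earlier treatment we know is [6, Theorems 1 and 2]. It combines analyticity, coercivity, a Hessian bound obtained from compactness, and an argument that advances along the ray in small pieces. It concerns constant stepsizes and does not address the adaptive rule. For continuous time, see [7] and the approaches through convex reparameterization in [8, 9].

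Our proof starts from the observation that *the covariance of the current gain is exactly the covariance of the next gain for a slightly different initial-state matrix*. Positivity of that matrix gives stability, and its closeness to $\Sigma$ gives descent. The Hessian, the derivatives of Lyapunov solutions and all reasoning about intermediate points of the step then disappear. The argument also gives the gradient formula and a simpler stepsize rule.

The ingredients have precedents. The cost-difference identity and the completion of squares for gradient dominance are from [3] and [5]. The stability radius in Lemma 3.2 is the transposed form of the stability certificate of Talebi and Mesbahi [10, Lemma IV.1]. Semidefinite comparisons of perturbed covariances appear in Abeille and Lazaric [11, Proposition 12] and, in the relative form used here, in Modares [12, Appendix H]. Our contribution is to reduce the theorem of [5], with its stepsize, to this one comparison.

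One correction to [5] is necessary. Its stepsize is valid as printed when $\Sigma\succeq I$, which includes the standard basis of initial states. It is not valid for every $\Sigma\succ0$. Theorem 4.2 treats every $\Sigma\succ0$ with a rule that coincides with the printed one when $\Sigma\succeq I$.

Notation is fixed in §2. The properties of the cost are derived in §3 and the main theorem in §4; these sections contain the whole proof. The other flows and iterations of [5] are treated in §5 and §6. The counterexample is in §7, and §8 concludes.

## 2. Notation and Preliminaries

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the spectral norm, and $\langle U,V\rangle=\operatorname{Tr}(U^\top V)$, with associated norm $\|\cdot\|_F$. The smallest eigenvalue of a symmetric matrix is $\lambda_1(\cdot)$, and $\preceq$ is the semidefinite order. We use $\|UV\|_F\le\|U\|\|V\|_F$ freely, as well as $\lambda_1(U)\operatorname{Tr}V\le\operatorname{Tr}(UV)\le\|U\|\operatorname{Tr}V$ for symmetric $U$ and $V\succeq0$.

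**Proposition 2.1.** *Let $F$ be a real square matrix.*

*(a) If $\rho(F)<1$, the equation $Z-FZF^\top=W$ has the unique solution $Z=\sum_{k\ge0}F^kW(F^\top)^k$. In particular, $Z$ is linear and monotone in the symmetric matrix $W$, and $Z\succeq W$ if $W\succeq0$.*

*(b) If $Z\succeq0$ and $Z-FZF^\top\succ0$, then $\rho(F)<1$.*

*Proof.* For (a), iterate the equation and use the geometric decay of $F^k$. For (b), if $v^*F=\lambda v^*$ with $v\ne0$, then $(1-|\lambda|^2)\,v^*Zv>0$. ∎

## 3. Problem Setup and its Analytic Properties

### 3.1 Discrete-time LQR

Consider $x_{k+1}=Ax_k+Bu_k$ under the feedback $u_k=-Kx_k$. Put $A_K=A-BK$, and assume that $\mathcal S=\{K:\rho(A_K)<1\}$ is nonempty. As in [5], the cost $\sum_k(x_k^\top Qx_k+u_k^\top Ru_k)$ is summed over a basis of initial states $x_0^1,\dots,x_0^n$, and $\Sigma=\sum_i x_0^i(x_0^i)^\top$. We assume that
$$\mu=\lambda_1(Q),\qquad r=\lambda_1(R),\qquad \sigma=\lambda_1(\Sigma)$$
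are positive. Positivity of $\mu$ is already needed to define the stepsize of [5].

For $K\in\mathcal S$, let the value matrix $X$ and the covariance $Y$ solve
$$X-A_K^\top XA_K=Q+K^\top RK,\qquad Y-A_KYA_K^\top=\Sigma .$$
The cost is then
$$f(K)=\operatorname{Tr}(X\Sigma)=\operatorname{Tr}\big((Q+K^\top RK)Y\big).$$
Define
$$H=R+B^\top XB,\qquad M=RK-B^\top XA_K,\qquad G=2MY,\qquad \kappa=\|Y\|/\sigma .$$
A prime, a star or an index $j$ indicates evaluation at $K'$, $K_*$ or $K_j$.

Since $H\succeq rI$ and $Y\succeq\sigma I$, we have $\kappa\ge1$ and
$$2\sigma\|M\|_F\le\|G\|_F,\qquad \mu\operatorname{Tr}Y+r\sigma\|K\|_F^2\le f(K),\qquad \sigma\operatorname{Tr}X\le f(K).\tag{1}$$
Thus $K,X,Y$, and with them $H,M,G,\kappa$, are bounded on every sublevel set of $f$.

### 3.2 Analytical properties of the cost

We establish three properties:

- an exact formula for the difference of two costs;
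- a bound on the error of linearization, within an explicit radius of stability;
- quadratic growth and gradient dominance.

**Lemma 3.1.** *Let $K\in\mathcal S$, $K'=K+\Delta$ and $E=\Delta^\top M+M^\top\Delta+\Delta^\top H\Delta$. Then*
$$X-A_{K'}^\top XA_{K'}=Q+K'^\top RK'-E.\tag{2}$$
*If also $K'\in\mathcal S$, then*
$$X'-X=\sum_{k\ge0}(A_{K'}^\top)^kEA_{K'}^k,\qquad f(K')-f(K)=\operatorname{Tr}(EY').\tag{3}$$

*Proof.* Expanding $A_{K'}=A_K-B\Delta$ and $K'=K+\Delta$ gives (2). Subtract (2) from the equation for $X'$ and apply Proposition 2.1(a). This gives the first formula in (3), and taking the trace against $\Sigma$ gives the second. ∎

The next lemma carries the proof.

**Lemma 3.2.** *Let $K\in\mathcal S$, and suppose that $\varepsilon:=2\kappa\|B\Delta\|<1$. Then $K'=K+\Delta$ is stabilizing, and*
$$\big|f(K')-f(K)-\langle G,\Delta\rangle\big|\le\frac{\|H\|\|Y\|\|\Delta\|_F^2+\varepsilon\kappa\|G\|_F\|\Delta\|_F}{1-\varepsilon}.\tag{4}$$
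*In particular, $\mathcal S$ is open and $\nabla f(K)=G$.*

*Proof.* Put $U=A_KY^{1/2}$, $V=A_{K'}Y^{1/2}$ and $y=\|Y\|^{1/2}$. Since $UU^\top=Y-\Sigma$,
$$\|U\|\le y\sqrt{1-\tfrac1\kappa}\le y\big(1-\tfrac1{2\kappa}\big),\qquad \|V-U\|\le y\|B\Delta\|\le\tfrac{y}{2\kappa}.$$
Hence $\|U\|,\|V\|\le y$, and $\|UU^\top-VV^\top\|\le2y\|V-U\|\le\varepsilon\sigma$. As $Y-VV^\top=\Sigma+(UU^\top-VV^\top)$, we obtain
$$(1-\varepsilon)\Sigma\;\preceq\;Y-A_{K'}YA_{K'}^\top\;\preceq\;(1+\varepsilon)\Sigma.\tag{5}$$
Proposition 2.1(b) now gives $K'\in\mathcal S$, and part (a) gives $(1-\varepsilon)Y'\preceq Y\preceq(1+\varepsilon)Y'$. Therefore
$$\|Y'-Y\|\le\varepsilon\|Y'\|,\qquad \|Y'\|\le\|Y\|/(1-\varepsilon).$$
By (3),
$$f(K')-f(K)-\langle G,\Delta\rangle=\langle H\Delta Y',\Delta\rangle+\langle 2M(Y'-Y),\Delta\rangle .$$
Inserting the two preceding bounds and $\|2M\|_F\le\|G\|_F/\sigma$ yields (4). Finally, the right side of (4) is $O(\|\Delta\|_F^2)$ as $\Delta\to0$, so $G$ is the gradient. ∎

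**Lemma 3.3.** *The sublevel sets of $f$ are compact, and $f$ has a unique minimizer $K_*$. With $\tau=\|Y_*\|/(4r\sigma^2)$, every $K\in\mathcal S$ satisfies*
$$r\sigma\|K-K_*\|_F^2\;\le\; f(K)-f(K_*)\;\le\;\frac{\|Y_*\|}{r}\|M\|_F^2\;\le\;\tau\|G\|_F^2.\tag{6}$$

*Proof.* The conditions
$$Z\succeq0,\qquad Z-A_KZA_K^\top=\Sigma,\qquad \operatorname{Tr}\big((Q+K^\top RK)Z\big)\le\alpha$$
define a closed set of pairs $(K,Z)$. By Proposition 2.1, these are exactly the pairs $(K,Y)$ with $K\in\mathcal S$ and $f(K)\le\alpha$. By (1), the set is bounded. Hence the sublevel sets are compact, and the trace attains its minimum at some $(K_*,Y_*)$.

At this point $G_*=0$, so $M_*=0$. Applying (3) from $K_*$ to $K$ gives
$$f(K)-f(K_*)=\operatorname{Tr}\big((K-K_*)^\top H_*(K-K_*)Y\big).\tag{7}$$
This proves the first inequality and uniqueness.

For the second inequality, apply (3) from $K$ to $K_*$ and use
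$$E=(\Delta+H^{-1}M)^\top H(\Delta+H^{-1}M)-M^\top H^{-1}M\succeq-M^\top M/r .$$
The third inequality follows from (1). ∎

## 4. Gradient Descent on $\mathcal S$

We now consider the iteration
$$K_{j+1}=K_j-\eta_j\nabla f(K_j),\qquad K_0\in\mathcal S.\tag{8}$$
Its admissible stepsizes are governed by
$$\ell=\|H\|\|Y\|+2\kappa(\kappa+1)\|BG\| .$$

**Lemma 4.1.** *If $K\in\mathcal S$ and $0<\eta<1/\ell$, then $K-\eta G\in\mathcal S$ and*
$$f(K-\eta G)\le f(K)-\eta(1-\eta\ell)\|G\|_F^2 .$$

*Proof.* Take $\Delta=-\eta G$ in Lemma 3.2. Then $\eta\ell=\eta\|H\|\|Y\|+\varepsilon\kappa+\varepsilon$, so $\varepsilon<1$. By (4), the cost decreases by at least
$$\eta\|G\|_F^2\Big(1-\frac{\eta\ell-\varepsilon}{1-\varepsilon}\Big)=\eta\|G\|_F^2\,\frac{1-\eta\ell}{1-\varepsilon}\ge\eta(1-\eta\ell)\|G\|_F^2.\qquad∎$$

The stepsize of [5] is built from the two quantities of [5, Lemma 4.5],
$$b=\frac{\|H\|f(K)}{\mu}+\frac{4f(K)\|BMY\|\|Y\|}{\mu\sigma},\qquad c=\frac{4\|H\|\|BMY\|\|Y\|f(K)}{\mu}.$$
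We set
$$d=\frac{\max(b,c)}{\min(1,\sigma)}.\tag{9}$$
When $\Sigma\succeq I$, this is the quantity $d=\max(b,c)$ used there, and case (a) below is [5, Theorem 4.6].

**Theorem 4.2.** *Run (8) with either of the rules*
$$\text{(a)}\quad\eta_j=\sqrt{\frac1{3d_j}+\frac19}-\frac13,\qquad\qquad\text{(b)}\quad\eta_j=\frac{\theta}{\ell_j}\ \text{ for a fixed }\theta\in(0,1).$$
*Then every $K_j$ is stabilizing, and there is $q\in(0,1)$ such that, for all $j$,*
$$f(K_j)-f(K_*)\le q^j\big(f(K_0)-f(K_*)\big),\qquad \|K_j-K_*\|_F\le\sqrt{\frac{f(K_0)}{r\sigma}}\;q^{j/2}.$$

*Proof.* Consider rule (a) at any stabilizing gain. We have $b=(f(K)/\mu)(\|H\|+2\kappa\|BG\|)$, and $f(K)/\mu\ge\|Y\|=\kappa\sigma$ by (1). Hence
$$2d\ge2\|H\|\|Y\|+4\kappa^2\|BG\|\ge\ell+r\sigma .$$
The stepsize is the positive root of $2d\eta+3d\eta^2=1$. Thus $2d\eta<1$, and so $1-\eta\ell>r\sigma\eta$. Under rule (b), $1-\eta\ell=1-\theta$.

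In both cases Lemma 4.1 applies, and by induction all iterates lie in $\{K\in\mathcal S:f(K)\le f(K_0)\}$. By (1), $d$ and $\ell$ are bounded above on this set. The stepsizes are therefore bounded away from zero, and
$$\gamma:=\inf_j\eta_j(1-\eta_j\ell_j)>0 .$$
Lemma 4.1 and (6) give
$$f(K_{j+1})-f(K_*)\le(1-\gamma/\tau)\big(f(K_j)-f(K_*)\big).$$
Take $q=e^{-\gamma/\tau}$. The bound on the gains follows from the first inequality in (6). ∎

**Remark 4.3.** If $\Sigma\succeq I$ and $n\ge2$, then $f(K)/\mu\ge\operatorname{Tr}Y\ge\kappa+1$, so $\ell\le b$. In that case Lemma 4.1 strengthens the one-step decrease $(\eta-b\eta^2-c\eta^3)\|G\|_F^2$ used in [5].

The threshold $1/\ell$ is sharp at the optimum. By (7), the Hessian there is $\Delta\mapsto2H_*\Delta Y_*$, whose norm is $2\ell_*$. So $\eta<1/\ell_*$ is the usual condition $\eta<2/\|\nabla^2f(K_*)\|$.

## 5. Natural Gradient and Quasi-Newton Methods on $\mathcal S$

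The companion results of [5] follow from §3 by standard arguments, which we include for completeness. On the sublevel set of $K_0$, (1) and (7) give
$$f(K)-f(K_*)\le\frac{\|H_*\|f(K_0)}{\mu}\|K-K_*\|_F^2.\tag{10}$$

### 5.1 The flows

The gradient flow ($\nu=0$) and the natural gradient flows ($\nu>0$) are $\dot K=-2MY^{1-\nu}$. The quasi-Newton flow is $\dot K=-2H^{-1}M$.

**Theorem 5.1.** *For $K_0\in\mathcal S$, each of these flows has a unique solution in $\mathcal S$ for all $t\ge0$. There are $\alpha,C>0$, depending on $K_0$, such that*
$$f(K_t)-f(K_*)\le e^{-\alpha t}\big(f(K_0)-f(K_*)\big),\qquad\|K_t-K_*\|_F^2\le Ce^{-\alpha t}\|K_0-K_*\|_F^2 .$$

*Proof.* The matrices $X$ and $Y$ are rational in $K$, and $Y\succ0$, so the vector fields are smooth on $\mathcal S$. The derivative of $f$ along a solution is $-4\operatorname{Tr}(M^\top MY^{2-\nu})$ or $-4\operatorname{Tr}(M^\top H^{-1}MY)$, respectively. The solution thus stays in a compact sublevel set and exists for all $t\ge0$. On that set the derivative is at most a negative constant times $\|M\|_F^2$. Now apply (6), Grönwall's inequality and (10). ∎

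### 5.2 Their discretizations

With the stepsizes of [5], natural gradient descent is $K'=K-M/\|H\|$. The quasi-Newton iteration is $K'=K-H^{-1}M$, which is Hewer's algorithm [2].

**Theorem 5.2.** *Starting from $K_0\in\mathcal S$, both iterations remain in $\mathcal S$ and satisfy $X_{j+1}\preceq X_j$. The bounds of Theorem 4.2 hold with*
$$q=1-\frac{r\sigma}{\|H_0\|\|Y_*\|}\in[0,1).$$
*For the quasi-Newton iteration, both the cost and the gains converge $Q$-quadratically.*

*Proof.* For either update, $E\preceq-M^\top M/\|H\|$. Then (2) and Proposition 2.1(b) give $K'\in\mathcal S$. By (3), $X'\preceq X$ and $f(K')-f(K)\le-\sigma\|M\|_F^2/\|H\|$. Since $H_j\preceq H_0$, the linear rate follows from (6).

For the quasi-Newton update, $K'=H^{-1}B^\top XA$. Together with $RK_*=B^\top X_*A_{K_*}$, this gives
$$K'-K_*=H^{-1}B^\top(X-X_*)A_{K_*}.$$
By (3), $X-X_*\succeq0$, so $\|X-X_*\|_F\le\operatorname{Tr}(X-X_*)\le(f(K)-f(K_*))/\sigma$. Hence
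$$\|K'-K_*\|_F\le\frac{\|B\|\|A_{K_*}\|}{r\sigma}\big(f(K)-f(K_*)\big).$$
Applying (10) at $K$ gives the quadratic rate for the gains. Applying it at $K'$ gives the quadratic rate for the cost. ∎

This value of $q$, of the form found in [3], replaces the factor printed in [5, Theorem 5.10], which can be negative.

## 6. Structured LQR Synthesis

Lemma 3.2 holds in every direction, so constraints on the gain need no separate smoothness analysis. Let $\mathcal U$ be a linear subspace of gains, and let $P$ be the orthogonal projection of $G$ onto $\mathcal U$. Given $K_0\in\mathcal S\cap\mathcal U$, let $L$ be an upper bound for $\|H\|\|Y\|+2\kappa(\kappa+1)\|B\|\|G\|_F$ on the sublevel set of $K_0$. Such a bound can be read off from (1).

**Theorem 6.1.** *The iteration $K_{j+1}=K_j-P_j/(2L)$ remains in $\mathcal S\cap\mathcal U$, and $\min_{j<N}\|P_j\|_F^2\le4Lf(K_0)/N$ for every $N\ge1$.*

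*Proof.* Put $\eta=1/(2L)$, $\Delta=-\eta P$ and $w=\eta(\|H\|\|Y\|+2\kappa^2\|B\|\|G\|_F)$. In Lemma 3.2 we have $\varepsilon\le2\eta\kappa\|B\|\|P\|_F$, and so $w+\varepsilon\le1/2$. The right side of (4) is then at most $\eta\|P\|_F^2\,w/(1-\varepsilon)\le\eta\|P\|_F^2/2$.

Since $\langle G,\Delta\rangle=-\eta\|P\|_F^2$, the new gain is stabilizing and the cost falls by at least $\|P\|_F^2/(4L)$. Induction and summation over $j$ finish the proof. ∎

This is the rate of [5, Lemma 7.5], with a different stepsize.

## 7. A Counterexample without Normalization

We show that the denominator in (9) cannot be omitted. Let $a=\sqrt{0.99}$ and $t=10^7$, and take
$$A=\begin{pmatrix}a&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0.1-a\\1\end{pmatrix},\qquad Q=tI,\qquad R=t,\qquad\Sigma=I/t,\qquad K_0=0 .$$
The pair $(A,B)$ is controllable and $K_0$ is stabilizing. Substitution verifies that
$$X_0=t\begin{pmatrix}100&100a\\100a&101\end{pmatrix},\qquad Y_0=\frac1t\begin{pmatrix}200&0\\0&1\end{pmatrix},$$
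$$f(K_0)=201,\qquad H_0=4t,\qquad M_0Y_0=-10\,(200a,\ 1).$$
Since $\|B\|<1.5$ and $\|M_0Y_0\|=1990$, we have $\|BM_0Y_0\|<3000$. This gives $b_0<853$ and $c_0<193$. With $d_0=\max(b_0,c_0)$, rule (a) therefore yields $\eta_0>1/2000$.

For this system, $\det A_K=k_1-ak_2$ when $K=(k_1,k_2)$. The first iterate is $K_1=20\eta_0\,(200a,\ 1)$, so
$$\det A_{K_1}=3980\,a\,\eta_0>1.9 .$$
Thus $K_1$ is not stabilizing. The discrepancy comes from [5, Appendix A]. There a Lyapunov solution with right-hand side $I$ is bounded by a covariance, a step that presumes $\Sigma\succeq I$.

## 8. Concluding Remarks

Linear convergence of gradient descent for discrete-time LQR follows from the cost-difference identity (3), a completion of squares, and the comparison (5). That comparison certifies stability and controls the change in covariance at the same time, using only the two endpoints of the step. It proves the theorem of [5] with its original stepsize when $\Sigma\succeq I$. For every other $\Sigma\succ0$, where the printed statement can fail, it gives the same conclusion with the normalization (9).

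## References

[1] R. E. Kalman, "Contributions to the theory of optimal control," *Bol. Soc. Mat. Mexicana*, vol. 5, pp. 102–119, 1960.

[2] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Automat. Control*, vol. 16, pp. 382–384, 1971.

[3] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018; arXiv:1801.05039.

[4] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, pp. 864–878, 1963.

[5] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, version dated July 19, 2019.

[6] B. Hu, K. Zhang, N. Li, M. Mesbahi, M. Fazel, and T. Başar, "Towards a theoretical foundation of policy optimization for learning control policies," arXiv:2210.04810, 2022.

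[7] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," arXiv:2004.09875, 2020.

[8] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem," arXiv:1912.11899, 2019.

[9] Y. Watanabe and Y. Zheng, "Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator," arXiv:2503.10964, 2025.

[10] S. Talebi and M. Mesbahi, "Policy optimization over submanifolds for linearly constrained feedback synthesis," arXiv:2201.11157, 2022.

[11] M. Abeille and A. Lazaric, "Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation," arXiv:2007.06482, 2020.

[12] H. Modares, "Data-driven LQR with uncertainty refinement and domain randomization—Part II: Fisher-majorized certified policy iteration," arXiv:2610.33795, 2026.
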